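# Erasure and deconstruction of quantum correlations with a borrowed system

Claude

*Autonomous unpublished manuscript*

**Abstract.** State deconstruction applies noise to systems $AE$ until $A$ is recoverable from $E$, while preserving the state of $BE$. Its cost is the conditional quantum mutual information $I(A;B|E)$. We ask what the cost becomes if one may also borrow a correlated system $G$, which must be returned with the state of $BEG$ intact and cannot be used for recovery. We answer this for many copies of any finite-dimensional state, allowing arbitrary catalysts. The cost is given by a single-letter convex program and obeys an exponential strong converse. For pure states, and for almost all states with $|B|\ge|AEG|$, it is the positive part of $I(A;B|E)-I(A;G|E)$. In particular, borrowing the purification of $\rho_{AB}$ lowers the cost of erasing its correlations from the mutual information to twice the positive part of the coherent information. For conditional erasure we also find the exact trade-off between noise and catalyst entropy. Finally, if the purification is borrowed, the cost of making $A$ classical is the positive part of the coherent information minus the one-way distillable entanglement from $A$ to $G$.

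## I. Introduction

Landauer's principle attaches a thermodynamic price to the removal of information [1]. Groisman, Popescu, and Winter used this idea to measure correlations [2]. They showed that turning many copies of $\rho_{AB}$ into a product state takes $I(A;B)$ bits of local noise per copy.

Berta, Brandão, Majenz, and Wilde extended this theorem to three systems [3]. Alice's system $A$ and Eve's system $E$ are in one laboratory, and Bob's system $B$ is elsewhere. The noise acts on $AE$ and a catalyst, and it must preserve the state of $BE$. In *state deconstruction*, Alice's output must be recoverable from $E$. In *conditional erasure*, it must be independent of $BE$. Both tasks cost the conditional quantum mutual information (CQMI) $I(A;B|E)$, and the optimal protocol comes from state redistribution [4].

System $E$ has two roles in these tasks. It is a tool, which may be acted on provided that its state is restored. It is also the system on which the final correlations are conditioned. We ask what the first role is worth without the second.

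To this end we add a system $G$ that Alice *borrows*. She may act on it as she likes, but she must return it with the state of $BEG$ negligibly disturbed. Recoverability or independence is then judged without $G$. As in [3], only this marginal is protected: the correlations of $G$ with Alice's output, or with a purifying reference, may change.

The question is already of interest when $E$ is trivial. Consider the state $(|000\rangle+|111\rangle)/\sqrt2$ on $ABG$. Ignoring $G$ costs $I(A;B)=1$, and conditioning on it costs $I(A;B|G)=1$. Yet no noise is needed. Alice first applies a CNOT from $G$ to $A$, which resets $A$ and leaves $BG$ in a Bell state. She then applies a phase flip to $G$, controlled on a maximally mixed catalyst qubit that she keeps. This restores the state of $BG$, and all that she holds is independent of $B$. The borrowed system now serves as a key, although its owner and Bob together can detect no change.

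To our knowledge this task has not been studied. Markovianization [5] makes the opposite separation, since there one conditions on a system that cannot be touched. The closest earlier task is Buscemi's private quantum decoupling [6], in which $A$ is split into two parts that are both weakly correlated with $B$. Twice the coherent information appears there as a lower bound, by an entropic argument related to our Lemma 1. His second part, however, is a fresh environment with no prescribed final state. Sources of randomness that are returned with their marginal intact were studied in [7], where they begin uncorrelated with the data. For a general correlated $G$, the best rate supplied by the theorems of [2, 3] is $\min\{I(A;B|E),I(A;B|EG)\}$.

## II. Main result

Let $\psi_{ABEGR}$ purify a finite-dimensional state $\rho_{ABEG}$, and define

$$\mathcal K\equiv\{\varphi_{BEGR}\ge0:\ \varphi_{BEG}=\psi_{BEG},\ \varphi_{BR}=\psi_{BR}\},$$

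$$h_*\equiv\max_{\varphi\in\mathcal K}H(GR)_\varphi,\qquad \Delta\equiv H(A|EG)_\rho+H(BE)_\rho-h_*.\tag{1}$$

Thus $h_*$ is the maximum of a concave function over a compact convex set of single-copy states.

Our main result is that, with arbitrary catalysts, both deconstruction and conditional erasure with a borrowed system cost $\max\{0,\Delta\}$ bits of noise per copy (Theorem 3). If $G$ is trivial, then $h_*=H(ABE)$ and we recover the CQMI. In general, the choice $\varphi=\psi_{BEGR}$ gives

$$\Delta\le I(A;B|E)-I(A;G|E)=I(A;B|EG)-I(A;G|BE).\tag{2}$$

Each of the two previously available rates is therefore improved by a CQMI. Equality holds in (2) for pure states, and for almost all states with $|B|\ge|AEG|$, but not for all states.

Our protocol uses the ebit repackaging idea of Oppenheim [8] and of Ye, Bai, and Wang [9]. We apply it after an optimized preprocessing, and we decouple the retained system from only part of the protected systems. The reduction of the converse to a single copy follows the pattern of entanglement-assisted rate distortion [10].

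Section III collects the tools, and Section IV defines the tasks. Sections V and VI prove the lower and upper bounds. Section VII proves the strong converse, and Section VIII determines the catalyst entropy needed for conditional erasure. Section IX treats einselection with a borrowed purification, and Section X concludes.

## III. Background

All systems are finite dimensional, and logarithms are binary. We write $\pi$ for a maximally mixed state, $\Phi$ for a maximally entangled state, and $I(A\rangle B)=-H(A|B)$ for the coherent information. The fidelity of positive operators is $F(a,b)=\|\sqrt a\sqrt b\|_1^2$. We use Uhlmann's theorem, the standard entropy inequalities, and the following four results.

**Continuity** [11]. If two states on $XY$ have fidelity at least $1-\varepsilon$, then their conditional entropies $H(X|Y)$ differ by at most $2\sqrt\varepsilon\log|X|+2$.

**Decoupling** [12–14]. Fix a state $\varphi_{CZ}$ and $\delta>0$, and let $N=\lceil n[H(C)+\delta]\rceil$. Let $W$ be the Schumacher compression isometry from $C^n$ to $N$ qubits and a failure register $J$, followed by a Haar-random unitary on the qubits. For any prescribed set $T$ of at most $n[H(C)-\frac12I(C;Z)]$ of these qubits,

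$$\mathbb E\,\big\|(W\varphi^{\otimes n}W^\dagger)_{TJZ^n}-\pi_T\otimes|0\rangle\langle0|_J\otimes\varphi_Z^{\otimes n}\big\|_1\to0.\tag{3}$$

The distribution of $W$ does not depend on $Z$. Hence a single sequence of isometries satisfies any fixed finite number of such conditions.

**Duality of min- and max-entropy** [15]. Let $|w\rangle_{BXY}$ be a vector whose marginal satisfies $w_{BX}\le I_B\otimes\Theta_X$. Then for every $\Omega_Y\ge0$,

$$F(w_{BY},I_B\otimes\Omega_Y)\le\operatorname{Tr}\Theta\,\operatorname{Tr}\Omega.\tag{4}$$

**De Finetti reduction** [16]. There is a probability measure on the states of a $d$-dimensional system such that every permutation-invariant state $\tau$ of $n$ copies satisfies

$$\tau\le(n+1)^{d^2}\int\varphi^{\otimes n}\,d\varphi.\tag{5}$$

## IV. Protocols with a borrowed system

We use the Landauer–Bennett model of [3], and we write $S\equiv AEG$ for the systems in the laboratory. A protocol consists of a catalyst state $\theta_{A'}$ and an isometry

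$$U:S^nA'\to A_1KE^nG^n.$$

Allowing isometries adds no power, since the catalyst may contain pure ancillas. Alice keeps $A_1$ and discards $K$, which counts as $\log M$ bits of noise with $M\equiv|K|^2$. Let $R'$ purify the catalyst, and let

$$|\omega\rangle\equiv U\,|\psi\rangle^{\otimes n}|\theta\rangle_{A'R'}.$$

**Definition 1.** An $(n,M,\varepsilon_1,\varepsilon_2)$ *deconstruction protocol* satisfies

$$F(\omega_{B^nE^nG^n},\rho_{BEG}^{\otimes n})\ge1-\varepsilon_1,\tag{6}$$

$$F\big(\omega_{A_1B^nE^n},\mathcal R(\rho_{BE}^{\otimes n})\big)\ge1-\varepsilon_2\tag{7}$$

for some channel $\mathcal R_{E^n\to A_1E^n}$. It is a *conditional erasure protocol* if $\mathcal R$ can be chosen to append a fixed state on $A_1$.

**Definition 2.** A rate $r$ is *achievable* if there are protocols with $\varepsilon_1,\varepsilon_2\to0$ and $\limsup\frac1n\log M\le r$. The *cost* of each task is the infimum of its achievable rates.

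**Remark 1.** Ref. [3] applies the recovery channel to $\omega_{B^nE^n}$ rather than to $\rho_{BE}^{\otimes n}$. By (6), the two conventions give the same costs. The costs are also unchanged if the noise is a mixture of $M$ unitaries on $S^nA'$. Indeed, the simulations in [3, Sec. IV C] alter the output only by independent maximally mixed systems.

## V. The cost is lower bounded by $\Delta$

We omit the superscript $n$ in entropies of $\omega$. The following inequality makes no reference to the catalyst, because its entropy cancels.

**Lemma 1.** Every protocol satisfies

$$\log M\ge nH(S)_\rho+H(B|A_1E)_\omega-H(G|A_1E)_\omega-H(GR)_\omega.\tag{8}$$

**Proof.** With unlabeled entropies evaluated on $\omega$, we have

$$\begin{aligned}
H(B|A_1E)-\log M&\le H(B|A_1EK)\\
&=H(GRR')-H(A_1EKG)+H(G|A_1EK)\\
&\le H(GR)+H(\theta)-[nH(S)_\rho+H(\theta)]+H(G|A_1E).
\end{aligned}$$

The first inequality is the dimension bound $I(B;K|A_1E)\le2\log|K|$. The equality holds because $\omega$ is pure. The last inequality uses subadditivity on the first term, isometric invariance on the second, and strong subadditivity on the third. ∎

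**Theorem 1.** The deconstruction cost with a borrowed system is at least $\max\{0,\Delta\}$.

**Proof.** Consider a sequence of protocols with vanishing errors. Continuity, (7), and data processing under $\mathcal R$ give

$$H(B|A_1E)_\omega\ge nH(B|E)_\rho-o(n).$$

Strong subadditivity, continuity, and (6) give

$$H(G|A_1E)_\omega\le nH(G|E)_\rho+o(n).$$

Let $\bar\omega_{BEGR}$ be the average of the $n$ single-copy marginals of $\omega$. Its $BR$ marginal is exactly $\psi_{BR}$, and its $BEG$ marginal tends to $\rho_{BEG}$. All of its limit points therefore lie in $\mathcal K$. Subadditivity, concavity, and compactness imply

$$H(GR)_\omega\le nH(GR)_{\bar\omega}\le nh_*+o(n).\tag{9}$$

Substituting the three bounds in (8) proves the theorem, because (1) can be rewritten as

$$\Delta=H(S)_\rho+H(B|E)_\rho-H(G|E)_\rho-h_*.\tag{10}$$

∎

## VI. From decoupling to erasure with a borrowed system

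The protocol rests on the following observation [8, 9]. A subsystem that is independent of $BR$ need not be discarded, because the purifier of the catalyst can take its place.

**Theorem 2.** The rate $\max\{0,\Delta\}$ is achievable for conditional erasure with a borrowed system.

**Proof.** Let $\varphi\in\mathcal K$ attain $h_*$, and purify it to $\varphi_{CBEGR}$. Purity gives $H(CEG)_\varphi=H(BR)_\psi=H(S)_\rho$ and $H(CBE)_\varphi=h_*$. Hence

$$I(C;BE)_\varphi-I(C;EG)_\varphi=\Delta.\tag{11}$$

Fix $\delta>0$. Divide the $N$ qubits in (3) into sets $Q$, $T$, and $K$ of respective sizes

$$q=\big\lfloor n[H(C)-\tfrac12I(C;BE)]\big\rfloor,\qquad t=\min\big\{N-q,\lfloor\tfrac n2I(C;EG)\rfloor\big\},\qquad k=N-q-t.$$

By purity, $\frac12I(C;EG)=H(C)-\frac12I(C;BR)$. So (3) applies to $Q$ with $Z=BE$, and to $T$ with $Z=BR$. We obtain isometries $W$ for which $|\chi\rangle\equiv W|\varphi\rangle^{\otimes n}$ satisfies

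$$\chi_{QJB^nE^n}\approx\pi_Q\otimes|0\rangle\langle0|_J\otimes\rho_{BE}^{\otimes n},\tag{12}$$

$$\chi_{TB^nR^n}\approx\pi_T\otimes\psi_{BR}^{\otimes n}.\tag{13}$$

Here $\approx$ means that the trace distance vanishes as $n\to\infty$.

Take the catalyst $A'$ to be $t$ maximally mixed qubits, and identify its purifier $R'$ with $T$. The initial state $\psi^{\otimes n}\otimes\Phi_{A'T}$ purifies the right side of (13), and $\chi$ purifies the left side. After enlarging $J$ if necessary, Uhlmann's theorem gives an isometry $U:S^nA'\to QJKE^nG^n$ whose output satisfies $\omega\approx\chi$.

Set $A_1=QJ$. The disturbance condition (6) follows from $\chi_{B^nE^nG^n}=\rho_{BEG}^{\otimes n}$, and the erasure condition follows from (12). By (11), the noise rate $2k/n$ tends to $\max\{0,\Delta+2\delta\}$. Letting $\delta\to0$ slowly completes the proof. ∎

Every conditional erasure protocol is a deconstruction protocol, so Theorems 1 and 2 give the main result.

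**Theorem 3.** For every finite-dimensional state $\rho_{ABEG}$, the deconstruction cost and the conditional erasure cost with $G$ borrowed both equal $\max\{0,\Delta\}$.

### A. Special cases

**Corollary 1.** Suppose that $\rho_{ABEG}$ is pure, or that the operators $\operatorname{Tr}_B\{X_B\rho_{SB}\}$ span all operators on $S$ as $X_B$ varies. Then

$$\Delta=I(A;B|E)_\rho-I(A;G|E)_\rho.$$

The spanning condition holds for Lebesgue-almost every state if $|B|\ge|AEG|$. If $E$ is trivial and $G$ purifies $\rho_{AB}$, then $\Delta=2I(A\rangle B)_\rho$.

**Proof.** It suffices to show that $\mathcal K=\{\psi_{BEGR}\}$, since then (11) holds with $C=A$. For pure $\rho$ this is immediate, as $R$ is trivial.

In general, any $\varphi\in\mathcal K$ extends $\psi_{BR}$, so it equals $\mathcal N(\psi)$ for some channel $\mathcal N_{S\to EG}$. The constraint on $\varphi_{BEG}$ says that $\mathcal N$ agrees with $\operatorname{Tr}_A$ on every operator $\operatorname{Tr}_B\{X_B\rho\}$. Under the spanning condition, $\mathcal N=\operatorname{Tr}_A$.

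Failure of the spanning condition is an algebraic condition on $\rho$. When $|B|\ge|S|$, a maximally entangled state satisfies the spanning condition, so the exceptional set has measure zero. Finally, a pure state on $ABG$ has $I(A;B)-I(A;G)=2[H(B)-H(AB)]$. ∎

Thus, if $H(A|B)\ge0$, the loan of the purification allows all correlations in $\rho_{AB}$ to be erased at zero noise rate.

The optimization in (1) cannot be omitted. Suppose that $\rho=\rho_{ABE}\otimes\rho_G$. The state $\psi_{BER}\otimes\rho_G$ lies in $\mathcal K$ and is optimal by subadditivity. It gives

$$\Delta=I(A;B|E)-2H(G),$$

whereas the right side of (2) is $I(A;B|E)$. If $I(A;B|E)$ and $H(G)$ are positive and $|B|\ge|AEG|$, then Corollary 1 shows that the cost is discontinuous at this state. A similar discontinuity occurs in compression with a mixed reference [17].

Negative values of $\Delta$ also have a meaning: they are a credit that can be spent on another state.

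**Corollary 2.** The cost of $\rho\otimes\rho'$ is $\max\{0,\Delta(\rho)+\Delta(\rho')\}$.

**Proof.** Products of feasible states are feasible for $\rho\otimes\rho'$. Conversely, the two marginals of a feasible state for $\rho\otimes\rho'$ are feasible for $\rho$ and $\rho'$. Subadditivity then shows that $h_*$ is additive, and so is $\Delta$. ∎

## VII. Strong converse

State redistribution is known to have a strong converse [18]. Its error criterion constrains the full pure state, whereas (6) does not involve $R$. At constant error, the averaging in (9) no longer leads to a state in $\mathcal K$. We replace it with a hypothetical test on a small sample of the output, as in parameter estimation for key distribution.

**Theorem 4.** Let $0\le r<\Delta$. There is a constant $c>0$ such that, for all sufficiently large $n$, every $(n,M,\varepsilon_1,\varepsilon_2)$ deconstruction protocol with $M\le2^{nr}$ satisfies

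$$\varepsilon_1+\varepsilon_2\ge1-2^{-cn}.$$

Both $c$ and the threshold for $n$ depend only on $\rho$ and $r$.

We first record an operator inequality.

**Lemma 2.** For $u_{EGX}\ge0$ and any operator $L$ on $EG$,

$$\operatorname{Tr}_E\{LuL^\dagger\}\le\|\operatorname{Tr}_G\{LL^\dagger\}\|_\infty\;I_G\otimes u_X.$$

**Proof.** By linearity we may take $u$ to have rank one. Write $|u\rangle=Y|\Gamma\rangle$, where $|\Gamma\rangle=\sum_i|i\rangle_{EG}|i\rangle_{E'G'}$ and $Y$ maps $E'G'$ to $X$. Then $u_X=YY^\dagger$. The marginal of $L|\Gamma\rangle$ on $GE'G'$ has the same norm as its marginal on $E$, which is $\operatorname{Tr}_G\{LL^\dagger\}$. Bound the former marginal by this norm times the identity, and conjugate by $Y$. ∎

**Proof of Theorem 4.** Let $d=|BEGR|$, and choose $\delta\in(0,1)$ so small that

$$r+2\delta\log d<(1-\delta)(\Delta-6\delta).\tag{14}$$

Put $s=\lceil\delta n\rceil$ and $m=n-s$. Call a quantity *negligible* if it decays exponentially in $n$, uniformly over protocols. All entropies in this proof refer to $\rho$.

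*Step 1: typical projectors.* We have $H(GR)_\varphi=\inf_\beta[-\operatorname{Tr}\{\varphi\log\beta_{GR}\}]$, where $\beta$ ranges over full-rank states. The bracket is linear in $\varphi$ and convex in $\beta$, and $\mathcal K$ is compact and convex. Sion's minimax theorem therefore gives a full-rank state $\beta_{GR}$ such that every $\varphi\in\mathcal K$ satisfies

$$-\operatorname{Tr}\{\varphi\log\beta_{GR}\}<h_*+\delta/2.\tag{15}$$

Mixing a little of $\pi$ into $\rho_{EG}$ gives a full-rank state $\alpha_{EG}$ such that every $\varphi\in\mathcal K$ satisfies

$$-\operatorname{Tr}\{\varphi\log\alpha_{EG}\}<H(EG)+\delta/2,\qquad-\operatorname{Tr}\{\varphi\log\alpha_E\}>H(E)-\delta/2.\tag{16}$$

The inequalities (15) and (16) define an open set $\mathcal O$ of states that contains $\mathcal K$. On $m$ copies, define the spectral projectors

$$\begin{aligned}
P_{GR}&=\{\beta_{GR}^{\otimes m}\ge2^{-m[h_*+\delta]}\},&P_{EG}&=\{\alpha_{EG}^{\otimes m}\ge2^{-m[H(EG)+\delta]}\},\\
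P_E&=\{\alpha_E^{\otimes m}\le2^{-m[H(E)-\delta]}\},&P_{BR}&=\{\psi_{BR}^{\otimes m}\le2^{-m[H(S)-\delta]}\}.
\end{aligned}$$

Let $\Xi=(I-P_{GR})+(I-P_{EG})+(I-P_E)$. By Hoeffding's inequality, $\operatorname{Tr}\{\Xi\varphi^{\otimes m}\}$ is negligible, uniformly over $\varphi\in\mathcal O$.

*Step 2: the test.* Fix informationally complete measurements on $B$, on $EG$, and on $R$, and apply all three to each of $s$ sample copies. Accept if the empirical distributions of the $(B,EG)$ outcomes and of the $(B,R)$ outcomes are both within total variation distance $\gamma$ of their distributions under $\psi$. Let $\Upsilon$ be the measurement operator for acceptance.

By compactness, we can fix $\gamma>0$ so that every state whose two outcome distributions are within $2\gamma$ of those of $\psi$ lies in $\mathcal O$. For $\varphi\notin\mathcal O$, the test then accepts $\varphi^{\otimes s}$ with negligible probability. Together with Step 1, this shows that $\operatorname{Tr}\{(\Upsilon\otimes\Xi)\varphi^{\otimes n}\}$ is negligible uniformly over all states $\varphi$.

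Now apply (5) to the permutation average of $\omega_{(BEGR)^n}$. It follows that $\operatorname{Tr}\{(\Upsilon\otimes\Xi)\omega\}$ is negligible for some choice of the sample positions. Fix this choice, let $Z$ denote the sampled systems $(BEGR)^s$, and put

$$|v\rangle=\sqrt{\Upsilon_Z}\,|\omega\rangle,\qquad p=\langle v|v\rangle.$$

The $(B,R)$ part of the test rejects $\omega$ with negligible probability, because $\omega_{B^nR^n}=\psi_{BR}^{\otimes n}$. The $(B,EG)$ part rejects $\rho_{BEG}^{\otimes n}$ with a negligible probability $\xi$. If it accepts $\omega$ with probability $p'$, then (6) and monotonicity of fidelity give $\sqrt{1-\varepsilon_1}\le\sqrt{p'}+\sqrt\xi$. Hence

$$1-p\le\varepsilon_1+\text{negligible}.\tag{17}$$

*Step 3: an operator bound for the accepted branch.* From now on, $B,E,G,R$ denote the $m$ unsampled copies when used as subscripts of $v$, $w$, or $\omega$. Since $\Upsilon\le I$,

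$$v_{BRR'}\le\psi_{BR}^{\otimes m}\otimes\theta_{R'}.\tag{18}$$

Define $|w\rangle=P_{GR}P_EP_{EG}P_{BR}|v\rangle$. Telescoping gives $\|v-w\|\le\sum_P\|(I-P)v\|$, where the sum is over the four projectors. The term for $P_{BR}$ is negligible by (18) and Hoeffding's inequality. The other three are negligible by Step 2.

For $L=P_EP_{EG}$, we have

$$\operatorname{Tr}_G\{LL^\dagger\}\le2^{m[H(EG)+\delta]}P_E\alpha_E^{\otimes m}P_E\le2^{m[H(G|E)+2\delta]}I.$$

By (18), the $BRR'$ marginal of $P_{BR}|v\rangle$ is at most $2^{-m[H(S)-\delta]}I\otimes\theta_{R'}$. Applying Lemma 2 with $X=BRR'$ and then conjugating by $P_{GR}$ gives

$$w_{BGRR'}\le I_B\otimes\Theta,\qquad\Theta=2^{m[H(G|E)-H(S)+3\delta]}P_{GR}\otimes\theta_{R'}.$$

Since $\operatorname{Tr}P_{GR}\le2^{m[h_*+\delta]}$, Eq. (10) yields

$$\operatorname{Tr}\Theta\le2^{m[H(B|E)-\Delta+4\delta]}.\tag{19}$$

*Step 4: the accepted branch is not recoverable.* Trace the sampled systems out of the target in (7). The result is $\sigma=\mathcal R'(\rho_{BE}^{\otimes m})$ for a channel $\mathcal R'_{E^m\to A_1E^m}$.

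Project $\rho_{BE}^{\otimes m}$ first with $\{\rho_{BE}^{\otimes m}\le2^{-m[H(BE)-\delta]}\}$ and then with $P'_E=\{\rho_E^{\otimes m}\ge2^{-m[H(E)+\delta]}\}$. This changes it negligibly in trace norm, and the result is at most $2^{-m[H(BE)-\delta]}I_B\otimes P'_E$. Applying $\mathcal R'$ gives an operator $\sigma'$, negligibly far from $\sigma$, with

$$\sigma'\le I_B\otimes\Omega_{A_1E},\qquad\operatorname{Tr}\Omega\le2^{-m[H(B|E)-2\delta]}.\tag{20}$$

By Uhlmann's theorem, $F(w_{A_1BE},\sigma')$ equals the fidelity between $w_{A_1BEKZ}$ and some extension of $\sigma'$. Every such extension is at most $|KZ|\,\sigma'\otimes I_{KZ}$, as one sees by averaging it over the Heisenberg–Weyl operators on $KZ$. Fidelity is monotone in the operator order, so (4), (19), and (20) give

$$F(w_{A_1BE},\sigma')\le|KZ|^2\operatorname{Tr}\Omega\,\operatorname{Tr}\Theta\le M\,d^{2s}\,2^{-m[\Delta-6\delta]}.$$

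This is negligible by (14). For subnormalized states, replacing one argument $b$ of $\sqrt F$ by $b'$ changes it by at most $\|b-b'\|_1^{1/2}$. Hence $F(v_{A_1BE},\sigma)$ is negligible too.

Finally, $\omega_{A_1BE}$ is the sum of $v_{A_1BE}$ and a positive operator of trace $1-p$. Since $\sqrt F$ is subadditive in each argument, (7) implies

$$\sqrt{1-\varepsilon_2}\le\sqrt{F(v_{A_1BE},\sigma)}+\sqrt{1-p}.$$

Squaring and using (17) proves the theorem. ∎

**Remark 2.** The threshold $\varepsilon_1+\varepsilon_2=1$ cannot be raised in general. Let $E$ be trivial, and let $G\cong A$ be in a pure state, so that $\Delta=I(A;B)$. Swap $A^n$ with $G^n$ with probability $p$, controlled by a catalyst coin that Alice keeps. This achieves $\varepsilon_1=p$ and $\varepsilon_2=1-p$ with $M=1$.

## VIII. Optimal rate region for conditional erasure

Following [3], we distinguish the *active* noise $\log M$ from the *passive* noise in the catalyst. We count the latter as $2H(\theta)$. Pure ancillas are thus free. No credit is given for Alice's output, since it may be correlated with $BEG$.

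A pair $(r_A,r_P)$ is achievable if there are conditional erasure protocols, in the model of Definition 1, with vanishing errors and with limiting rates of active and passive noise at most $r_A$ and $r_P$.

**Theorem 5.** A pair $r_A,r_P\ge0$ is achievable if and only if

$$r_A\ge\Delta,\qquad r_A+r_P\ge\Delta'\equiv H(BE)_\rho-H(A|BEG)_\rho-h_*.$$

**Proof.** We begin with the converse. The first inequality is Theorem 1. For the second, we evaluate entropies on $\omega$ and find

$$\begin{aligned}
H(BE|A_1)-\log M&\le H(BE|A_1K)\\
&=H(GRR')-H(BEGRR')\\
&\le H(GR)-H(BEG)+nH(R)_\psi+2H(\theta).
\end{aligned}$$

The first two lines follow as in Lemma 1. The third uses subadditivity and the Araki–Lieb inequality. By continuity, the erasure condition gives $H(BE|A_1)\ge nH(BE)_\rho-o(n)$, and (6) gives $H(BEG)\ge nH(BEG)_\rho-o(n)$. Combining these with (9) and $H(R)_\psi=H(ABEG)_\rho$ proves the bound.

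For achievability, we recycle part of the catalyst between blocks, as in [3, Sec. VII]. Here we must also check that recycling does not correlate the returned systems of different blocks. Take $\varphi$ as in Theorem 2, and note that $\Delta'=I(C;BE)_\varphi-I(C;R)_\varphi$. Repeat that construction with

$$t=\min\big\{N-q,\ \lfloor\tfrac n2I(C;EG)\rfloor,\ \lfloor\tfrac n2[I(C;R)+r_P]\rfloor\big\}.$$

The active rate then tends to $\max\{0,\Delta+2\delta,\Delta'-r_P+2\delta\}\le r_A+2\delta$.

Let $T_1\subseteq T$ consist of $t_1=\min\{t,\lfloor\frac n2I(C;R)\rfloor\}$ qubits. Since $\frac12I(C;R)=H(C)-\frac12I(C;BEG)$, we can impose a third instance of (3) and obtain

$$\omega_{T_1B^nE^nG^n}\approx\pi_{T_1}\otimes\rho_{BEG}^{\otimes n}.\tag{21}$$

We also have $q=\lfloor\frac n2I(C;GR)\rfloor\ge t_1$.

Run the protocol on $\ell$ successive blocks of $n$ copies, with $\ell$ fixed. In each block after the first, replace the catalyst qubits purified by $T_1$ with $t_1$ qubits from the preceding block's $Q$. Induction using (12) shows that, after each block, the unused $Q$ qubits and the $J$ registers are asymptotically in the state $\pi\otimes|0\rangle\langle0|$ and independent of the processed $BE$ systems, which have the required product state. This proves the erasure condition.

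For the disturbance condition, let $X$ denote the $BEG$ systems already processed, and let $Y$ denote the qubits about to be recycled. The marginal on $Y$ is close to $\pi_Y$. By Uhlmann's theorem, the state of $XY$ is close to one whose marginal is exactly $\pi_Y$. Any such state is obtained from $\Phi_{T_1Y}$ by a channel $T_1\to X$. Applying this channel to (21) shows that the next block's $BEG$ output is asymptotically $\rho_{BEG}^{\otimes n}$ and independent of $X$. Condition (6) follows by induction.

The total catalyst entropy is $t_1+\ell(t-t_1)$, so the passive rate is at most $r_P+I(C;R)/\ell+o(1)$. If fewer than $\ell$ copies are left over, we discard their $A$ systems. Letting $\ell\to\infty$ and $\delta\to0$ slowly completes the proof. ∎

For trivial $G$ we have $\Delta'=2H(A|R)$, in agreement with [3].

## IX. Einselection and distillable entanglement

Ref. [3] identifies quantum discord with the cost of einselection, that is, of making Alice's system effectively classical. We now find this cost when the purification is borrowed. Throughout this section $\psi_{ABG}$ is pure and $E$ is trivial.

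An *einselection protocol* satisfies (6) and, in place of (7),

$$F\big(\omega_{A_1B^n},(\mathcal P\circ\mathcal M)(\omega_{A_1B^n})\big)\ge1-\varepsilon_2\tag{22}$$

for some measurement channel $\mathcal M_{A_1\to X'}$ and preparation channel $\mathcal P_{X'\to A_1}$.

For a POVM $\Lambda$ on $A$, let $\zeta_{XBG}$ be the state after the measurement. The associated discord is $D_\Lambda(A;B)=I(A;B)_\psi-I(X;B)_\zeta$, and $D_\Lambda(A;G)$ is defined in the same way. A protocol *simulates* $\Lambda$ if, in addition, $X'=X^n$ and $\mathcal M(\omega_{A_1B^nG^n})$ has fidelity at least $1-\varepsilon_2$ with $\zeta_{XBG}^{\otimes n}$.

Let $D_\to(A\rangle G)$ be the entanglement distillable from $\psi_{AG}$ with classical communication from $A$ to $G$. Devetak and Winter [19] showed that it is the regularized maximum of the average coherent information after an instrument on $A$, with one Kraus operator per outcome. Since $\psi_{ABG}$ is pure, their formula reads

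$$D_\to(A\rangle G)=\sup_\ell\ \sup_{\text{POVMs on }A^\ell}\ \frac1\ell\big[H(G^\ell|X)-H(B^\ell|X)\big].\tag{23}$$

**Theorem 6.** Let $\psi_{ABG}$ be pure, with $G$ borrowed. The cost of simulating $\Lambda$ is

$$\max\{0,\ D_\Lambda(A;B)-D_\Lambda(A;G)\}.$$

The cost of einselection with no prescribed measurement is

$$\max\{0,\ I(A\rangle B)-D_\to(A\rangle G)\}.$$

**Proof.** Purity gives $I(A\rangle B)=H(B)-H(G)$ and

$$D_\Lambda(A;B)-D_\Lambda(A;G)=I(A\rangle B)-[H(G|X)_\zeta-H(B|X)_\zeta].\tag{24}$$

For the converse, take protocols with vanishing errors and let $\kappa=\mathcal M(\omega)$. Data processing gives $H(G|A_1)_\omega\le H(G|X')_\kappa$. Continuity, (22), and data processing under $\mathcal P$ give $H(B|A_1)_\omega\ge H(B|X')_\kappa-o(n)$. Here $R$ is trivial and $H(S)=H(B)$, so Lemma 1 and (6) imply

$$\log M\ge nI(A\rangle B)-[H(G|X')_\kappa-H(B|X')_\kappa]-o(n).\tag{25}$$

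If the protocols simulate $\Lambda$, the first lower bound follows from (24) and continuity.

For the second lower bound, (6) and Uhlmann's theorem give an extension $\kappa'_{X'B^nG^n}$ of $\psi_{BG}^{\otimes n}$ whose fidelity with $\kappa_{X'B^nG^n}$ is at least $1-\varepsilon_1$. Dephasing $X'$ preserves both properties, so we may take $X'$ to be classical. Every classical extension of $\psi_{BG}^{\otimes n}$ results from a POVM on $A^n$. By (23) and continuity, the bracket in (25) is therefore at most $nD_\to(A\rangle G)+o(n)$.

For achievability, apply the isometry $\sum_x(\sqrt{\Lambda^x}\otimes|x\rangle)_{\tilde A}\otimes|x\rangle_X$ to each copy of $A$. The result is a pure state on $\tilde AXBG$ with marginal $\zeta_{XBG}$. Now erase $\tilde A$ conditioned on $X$, with $G$ borrowed. By Theorem 2 and Corollary 1, this requires the positive part of

$$I(\tilde A;B|X)-I(\tilde A;G|X)=D_\Lambda(A;B)-D_\Lambda(A;G).$$

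Alice keeps $X^n$ and the erased system. Their joint state with $B^n$ is close to $\tau\otimes\zeta_{XB}^{\otimes n}$ for some state $\tau$. Let $\mathcal M$ read $X^n$, and let $\mathcal P$ prepare $\tau$ and the observed sequence. Then (22) holds with vanishing error. Condition (6) for the erasure protocol gives both the simulation condition and the preservation of $BG$.

Applying this protocol to POVMs on blocks $A^\ell$, and using (23) and (24), achieves the second rate. ∎

Theorem 6 gives an erasure interpretation to the one-way distillable entanglement of any finite-dimensional state $\rho_{AG}$. Let Bob hold a purification, and give Alice and Bob additional ebits. These increase $I(A\rangle B)$ and leave $D_\to(A\rangle G)$ unchanged. With enough of them, $D_\to(A\rangle G)$ is exactly the amount by which the einselection cost falls below the coherent information.

**Remark 3.** In [3, Sec. IX], the best side information allows a highly extendible state to be reached at noise rate $2E_{\rm sq}(A;B)$, where $E_{\rm sq}$ is the squashed entanglement. If separability is the only goal, at most half of this rate is needed. The protocol above preserves the side information's state with Bob, and its Alice–Bob output is close in trace distance to a separable state. Its rate is at most $\max\{0,I(A\rangle B)\}\le E_{\rm sq}(A;B)$, by [19, 20].

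## X. Discussion

The CQMI is the cost of erasure when the system that is used and restored is also the system conditioned on. Separating these roles leads to the convex program (1), which determines the cost for every finite-dimensional state, with a strong converse. With a borrowed purification, the coherent information and the one-way distillable entanglement both become quantities of noise.

Theorem 6 is restricted to pure states on $ABG$, and we do not have a comparable formula for mixed ones. It also gives only an upper bound on the cost of reaching a separable state. Determining that cost would be the counterpart, for a borrowed purification, of the entanglement erasure problem posed in [2].

## References

[1] R. Landauer, IBM J. Res. Dev. **5**, 183 (1961).

[2] B. Groisman, S. Popescu, and A. Winter, Phys. Rev. A **72**, 032317 (2005).

[3] M. Berta, F. G. S. L. Brandão, C. Majenz, and M. M. Wilde, "Deconstruction and conditional erasure of quantum correlations," arXiv:1609.06994. See also their companion paper, arXiv:1808.00135.

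[4] I. Devetak and J. Yard, Phys. Rev. Lett. **100**, 230501 (2008).

[5] E. Wakakuwa, A. Soeda, and M. Murao, IEEE Trans. Inf. Theory **63**, 1280 (2017), and **63**, 5360 (2017).

[6] F. Buscemi, "Private quantum decoupling and secure disposal of information," arXiv:0901.4506.

[7] P. Boes, H. Wilming, R. Gallego, and J. Eisert, Phys. Rev. X **8**, 041016 (2018).

[8] J. Oppenheim, "State redistribution as merging: introducing the coherent relay," arXiv:0805.1065.

[9] M.-Y. Ye, Y.-K. Bai, and Z. D. Wang, Phys. Rev. A **78**, 030302 (2008).

[10] N. Datta, M.-H. Hsieh, and M. M. Wilde, IEEE Trans. Inf. Theory **59**, 615 (2013).

[11] A. Winter, Commun. Math. Phys. **347**, 291 (2016).

[12] A. Abeyesinghe, I. Devetak, P. Hayden, and A. Winter, Proc. R. Soc. A **465**, 2537 (2009).

[13] F. Dupuis, M. Berta, J. Wullschleger, and R. Renner, Commun. Math. Phys. **328**, 251 (2014).

[14] M. Tomamichel, R. Colbeck, and R. Renner, IEEE Trans. Inf. Theory **55**, 5840 (2009).

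[15] R. König, R. Renner, and C. Schaffner, IEEE Trans. Inf. Theory **55**, 4337 (2009).

[16] M. Christandl, R. König, and R. Renner, Phys. Rev. Lett. **102**, 020504 (2009).

[17] Z. B. Khanian and A. Winter, "General mixed state quantum data compression with and without entanglement assistance," arXiv:1912.08506.

[18] M. Berta, M. Christandl, and D. Touchette, IEEE Trans. Inf. Theory **62**, 1425 (2016).

[19] I. Devetak and A. Winter, Proc. R. Soc. A **461**, 207 (2005).

[20] M. Christandl and A. Winter, J. Math. Phys. **45**, 829 (2004).
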